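# Optimal Noise Amplification in Multi-Stage Recovery for Kronecker Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noise must be amplified when a structured sparse vector is recovered from a Kronecker product of $I$ measurement matrices. The existing guarantee for multi-stage recovery loses a factor of at least $\sqrt3$ per stage, even for orthogonal matrices. For hierarchical sparsity, it also grows with the signal dimension. We show that the cost of an unknown support need only be paid once. If the factors have restricted isometry constants $\delta_i\le 3/5$, a new averaged thresholding method has noise factor $21\prod_i(1-\delta_i)^{-1/2}$, which is optimal up to the constant 21. We also prove that multi-stage hard thresholding pursuit matches a support-aware oracle on each individual matrix, up to a constant independent of $I$. This holds for Kronecker-supported signals when $\delta_i<1/\sqrt3$ and for hierarchically sparse signals when $\delta_i\le1/11$. The latter threshold cannot be raised to $1/8$.

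## 1 Introduction

In Kronecker compressed sensing (KCS), each dimension of a signal is measured by its own matrix $H_i\in\mathbb R^{M_i\times N_i}$:

$$y=Hx+n,\qquad H=H_I\otimes\cdots\otimes H_1. \tag{1}$$

Here $x$ has sparsity $s_i$ at level $i$, and the noise $n$ is arbitrary. Write $\delta_i$ for an upper bound on the restricted isometry constant (RIC) $\delta_{3s_i}(H_i)$.

The multi-stage recovery (MSR) framework of He & Joseph (2026) inverts one factor at a time, using iterative hard thresholding (IHT) or hard thresholding pursuit (HTP). When all $\delta_i<1/\sqrt3$, their Theorem 2 bounds the limiting error by

$$\tau_1\prod_{i=2}^I(\tau_iN_i)\,\|n\|\quad\text{(hierarchical sparsity)},\qquad \prod_{i=1}^I\tau_i\,\|n\|\quad\text{(Kronecker-supported sparsity)}.$$

Their constants satisfy $\tau_i\ge\sqrt3$ for IHT and $\tau_i\ge1+\sqrt2$ for HTP. In contrast, least squares on the true support has error at most $\kappa\|n\|$, where

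$$\kappa:=\prod_{i=1}^I\lambda^-_{s_i}(H_i)^{-1/2}\le\prod_{i=1}^I(1-\delta_i)^{-1/2}$$

and $\lambda_s^-$ denotes the smallest $s$-sparse eigenvalue of the Gram matrix. The gap is exponential in $I$. We close it through three contributions:

- *Optimal guarantee*: For $\delta_i\le3/5$, a new stage solver gives MSR the noise factor $21\prod_i(1-\delta_i)^{-1/2}$. No decoder has a bound in terms of the $\delta_i$ that is smaller by more than the factor 21 (Theorem 2).
- *Optimality for each matrix*: MSR with HTP has noise factor $C\kappa$, with $C$ depending only on $\max_i\delta_i$. This needs $\delta_i<1/\sqrt3$ for Kronecker-supported sparsity and $\delta_i\le1/11$ for hierarchical sparsity (Theorem 3).
- *Restricted isometry for differences*: On the difference of two model vectors, doubling the sparsity costs a single constant, rather than a constant per level (Theorem 1).

**Related works:** Jokar & Mehrmann (2009) and Duarte & Baraniuk (2012) studied RICs of Kronecker products. Friedland et al. (2015) analyzed mode-by-mode $\ell_1$ recovery, with a noise factor equal to the $I$th power of the basis pursuit constant. Roth et al. (2018; 2020) bounded the hierarchical RIC by $\prod_i(1+\delta_{s_i}(H_i))-1$, and He & Joseph (2026, Theorem 1) extended this bound to other models. The hierarchical HTP of Roth et al. has a bounded noise factor, but it needs an RIC of the entire product to be below $1/\sqrt3$. Their product bound supplies this only when the RICs of the factors have a bounded sum. We constrain only their maximum.

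For a single factor, conditions weaker than $\delta_{3s}\le3/5$ are known (Cai & Zhang, 2014; Zhao & Luo, 2020). Composing those guarantees again loses a constant at every stage.

We use several established ideas. Our solver is a Frank–Wolfe iteration (Frank & Wolfe, 1956) on an objective related to the $k$-support norm (Argyriou et al., 2012) and the quadratic envelope (Carlsson et al., 2020). Its analysis writes a dense matrix as a mean of sparse ones, in the spirit of Cai & Zhang (2014), by pivotal sampling (Deville & Tillé, 1998). Lemma 4 adapts the HTP analysis of Foucart (2011). The link between decoders and lower isometry bounds is developed in Bourrier et al. (2014), and Wu & Verdú (2012) construct decoders by Kirszbraun extension.

**Notation:** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $1\le s_i\le N_i$. We write $\lambda_t^-(H)$ and $\lambda_t^+(H)$ for the minimum and maximum of $\|Hv\|^2$ over unit vectors with at most $t$ nonzeros, so $\delta_t=\max\{1-\lambda_t^-,\lambda_t^+-1\}$. Row $l$ of $X$ is $X_l$, and $X_S$ is $X$ with the rows outside $S$ set to zero. The support of a matrix is its set of nonzero rows. The orthogonal projector onto the span of the columns of $H$ indexed by $S$ is $P_S$, and $P_S^\perp=\mathrm{Id}-P_S$. When discussing one stage, we write $H,s$ for $H_j,s_j$.

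## 2 Hierarchical View of Error Propagation

**Sparsity 1** (Hierarchical sparsity). *Every scalar is hierarchically sparse of depth 0. A vector in $\mathbb R^{N_j\cdots N_1}$ is hierarchically sparse of depth $j$ if at most $s_j$ of its $N_j$ consecutive blocks are nonzero and every block is hierarchically sparse of depth $j-1$.*

**Sparsity 2** (Kronecker-supported sparsity). *A vector is Kronecker-supported if its support lies in a product $T_I\times\cdots\times T_1$ with $|T_i|=s_i$.*

The first model contains the second. When all $s_i=s$, it also contains every $s$-sparse vector.

**Hierarchical partition:** Let $H^{(j)}=H_j\otimes\cdots\otimes H_1$ and $H^{(0)}=1$. Suppose that $y=H^{(j)}x+n$. Stacking the $M_j$ blocks of $y$ and $n$ as rows gives the unfolding

$$Y=H_jU+N,$$

where row $l$ of $U$ is $H^{(j-1)}$ applied to block $l$ of $x$. Thus $U$ is supported on a set $T$ of size $s_j$.

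A *stage solver* maps $Y$ to a set $S$ of size $s_j$ and an estimate $\tilde U$ supported on $S$. The MSR decoder is defined recursively, with $\mathcal D_0$ the identity. Block $l$ of $\mathcal D_j(y)$ is $\mathcal D_{j-1}(\tilde U_l)$ if $l\in S$, and zero otherwise. The output is $\hat x=\mathcal D_I(y)$. This is the hierarchical form of the algorithm of He & Joseph (2026), with zero rows skipped. We use it for both models.

**Hierarchical view:** Throughout, we write

$$E=\tilde U-U,\quad A=S\cap T,\quad D=T\setminus S,\quad F=S\setminus T,\quad B=D\cup F. \tag{2}$$

The errors on $A$ become the noise of new recovery problems. On a dropped row in $D$ the estimate is zero, and on a false row in $F$ the signal is zero. In these two cases no further support has to be identified. A stage therefore needs a sharp constant only on $A$, which leads us to require

$$\lambda\left(\|E_A\|^2+C^{-2}\|E_B\|^2\right)\le\|N\|^2+\eta\|Y\|^2,\qquad \lambda\|\tilde U\|^2\le\theta\|Y\|^2. \tag{3}$$

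**Lemma 1.** *Let $C,\theta\ge1$, $\eta\ge0$, and $0<\lambda_i\le\lambda^-_{s_i}(H_i)$. Suppose that the solver at each level $i$ satisfies Equation 3 with $\lambda=\lambda_i$, for all $T$, $U$, and $N$. Then every hierarchically sparse $x$ satisfies*

$$\|\hat x-x\|^2\le\frac{C^2\theta^I}{\prod_i\lambda_i}\left(\|n\|^2+I\eta\|y\|^2\right).$$

The constant $C$ is not raised to the power $I$. The difficulty is to obtain Equation 3 with no loss in $\lambda$.

## 3 Multi-Stage Recovery with Averaged Thresholding

Near a tie between two rows, committing to one of them can bias the estimate on $A$. Section 5 shows that this bias can compound over the stages. Our solver instead evaluates the gradient at a weighted mean $W$ of its past sparse estimates, and it tracks their variance $v$.

**Algorithm 1** Averaged thresholding

**Input:** $Y$, $H$, sparsity $s$, parameter $\lambda>0$, tolerance $\eta>0$. Initialize $W=0$ and $v=0$.

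1. Set $R=Y-HW$ and $\xi=W+\lambda^{-1}H^\top R$.
2. Let $S$ index $s$ rows of $\xi$ of largest norm, and set $V=\xi_S$.
3. Set $\Phi=\|R\|^2+\lambda v$ and $\Gamma=\lambda(v+\|W-\xi\|^2-\|V-\xi\|^2)$.
4. If $21\Gamma\le\Phi/28+\eta\|Y\|^2$, **output** $S$ and $\tilde U=V$.
5. Choose $\gamma\in[0,1]$ minimizing $-\gamma\Gamma+\gamma^2(\|H(V-W)\|^2-\lambda\|V-W\|^2)$.
6. Update $v\leftarrow(1-\gamma)v+\gamma(1-\gamma)\|V-W\|^2$, then $W\leftarrow(1-\gamma)W+\gamma V$, and return to step 1.

**Lemma 2.** *Suppose that $0<\lambda\le\lambda^-_{3s}(H)$, $\lambda^+_{3s}(H)\le4\lambda$, and $0<\eta\le1/2$. Algorithm 1 stops after $\mathcal O(\log(1/\eta))$ iterations, with an absolute implied constant. Its output satisfies Equation 3 with $C^2=420$ and $\theta=1+\eta$.*

**Complexity:** Level $j$ makes $\prod_{i>j}s_i$ calls, each costing $\mathcal O(N_j\prod_{i\le j}M_i)$ per iteration. Since $s_i\le M_i$, the total is $\mathcal O(\prod_iM_i\cdot\sum_jN_j\cdot\log(1/\eta))$ arithmetic operations when $\hat x$ is stored sparsely.

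## 4 Unified Analysis of Noise Amplification

For a given $H$ and sparsity model, let $K^\star$ be the infimum of all $K$ for which some decoder, efficient or not, guarantees $\|\hat x-x\|\le K\|n\|$. We first identify this benchmark.

**Theorem 1.** *Let $\delta=\max_i\delta_{2s_i}(H_i)<1$. For both models, $K^\star\ge\kappa$, even if the decoder is told the support. Moreover, any two vectors in the model satisfy*

$$\|H(x-x')\|^2\ge c\,\kappa^{-2}\|x-x'\|^2,$$

*and hence $K^\star\le\kappa/\sqrt c$, in the following cases:*

*(a) hierarchical sparsity with $\delta<1/3$, where $c=(1-3\delta)/(1-\delta)$;*

*(b) Kronecker-supported sparsity, where $c=(1-\delta)/2$.*

The known product bound controls differences through $\prod_i(1-\delta_{2s_i})$. Theorem 1 gives at least $c\prod_i(1-\delta_{s_i})$. Our main result concerns efficient recovery.

**Theorem 2.** *Suppose that $\delta_{3s_i}(H_i)\le\delta_i\le3/5$ for all $i$. Run MSR with Algorithm 1, using $\lambda_i=1-\delta_i$ and $0<\eta\le1/(21I)$. For every hierarchically sparse $x$ and every $n$,*

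$$\|\hat x-x\|\le\frac{21}{\prod_{i=1}^I\sqrt{1-\delta_i}}\,\sqrt{\|n\|^2+I\eta\|y\|^2}.$$

*Conversely, for any such $\delta_i$ and any $s_i\ge2$, there are factors with unit-norm columns that satisfy the hypothesis and have $K^\star\ge\prod_i(1-\delta_i)^{-1/2}$ in both models.*

The term involving $\eta$ decays exponentially with the iteration budget. The choice $\lambda_i=2/5$ is always allowed under the hypothesis of He & Joseph (2026) and requires no further knowledge of the RICs. Even then, the growth per level is $\sqrt{5/2}$, below the smallest possible value of their $\tau_i$.

**Optimality for each matrix:** Theorem 2 is optimal over the class of matrices with given RICs. We next compare with the value of $\kappa$ for the matrix at hand. The HTP solver starts from $U^0=0$. At iteration $k$, it selects the $s$ largest rows of $U^{k-1}+H^\top(Y-HU^{k-1})$ and lets $U^k$ be the least-squares fit on them. MSR with this solver is called MSHTP. For $\delta<1/\sqrt3$, define

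$$\alpha=\sqrt{\frac{2\delta^2}{1-\delta^2}}<1,\qquad \tau^2=\frac{2(1+\delta)}{(1-\sqrt3\,\delta)^2}+\frac1{1-\delta}.$$

**Theorem 3.** *Let $\delta=\max_i\delta_{3s_i}(H_i)$. MSHTP with $k\ge1$ iterations per call satisfies*

$$\|\hat x-x\|\le C\kappa\sqrt{\|n\|^2+I\alpha^{2k-2}\|y\|^2}$$

*in the following cases:*

*(a) $x$ is Kronecker-supported and $\delta<1/\sqrt3$, where $C^2=1+4(1+\delta)\left(\frac{1+3\delta}{1-\delta}\right)^2\tau^2$;*

*(b) $x$ is hierarchically sparse and $\delta\le1/11$, where $C<21$ is given by Equation 12.*

In case (b), $C<2.3$ for $\delta\le1/20$, and $C\to(1+\sqrt5)/2$ as $\delta\to0$. This limit is the sharp constant for a single hard thresholding step (Shen & Li, 2018).

**Measurement bounds:** Normalized Gaussian factors with $M_i=\mathcal O(s_i\log(eN_i/s_i)+\log(I/\varepsilon))$ rows satisfy the hypotheses of all three theorems with probability at least $1-\varepsilon$ (Foucart & Rauhut, 2013, Chapter 9). The RICs need not shrink as $I$ grows.

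## 5 Worst-Case Evaluations

The restrictions in Theorems 1(a) and 3(b) cannot simply be removed.

**Proposition 1.** *Let all $s_i=2$, and let all factors equal one matrix $H_0$.*

*(a) There are $H_0$ with $\delta_6(H_0)<1/8$ and $\chi>1$ such that, for all $I,k\ge1$, MSHTP has error at least $\chi^I\kappa\|n\|$ for some hierarchically sparse $x$ and some $n\ne0$. For fixed $I$, the input depends only on the parity of $k$.*

*(b) There is $H_0$ with $\delta_4(H_0)<1$ for which hierarchical sparsity has $K^\star\ge(4/3)^{I/2}\kappa$ for all $I$.*

Part (a) places the optimality threshold of MSHTP between $1/11$ and $1/8$. Part (b) and Theorem 1(b) show that Kronecker-supported sparsity can be exponentially more stable than hierarchical sparsity. The RIC bound of He & Joseph (2026) does not distinguish the two models.

For Kronecker-supported signals, those authors select one common support per level. Theorem 3(a) fails for that variant. Take $H_i=\mathrm{Id}_3$ and $s_i=2$. Let $x$ equal 2 at $(1,\dots,1)$, equal $1/2$ at the $I$ positions obtained by changing one index to 3, and vanish elsewhere. Let $n$ be the unit vector at $(2,\dots,2)$. Every level selects $\{1,2\}$, so the error is $\sqrt{1+I/4}$ although $\kappa\|n\|=1$.

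## 6 Conclusion

Multi-stage recovery can attain the optimal noise amplification for given RICs, up to an absolute constant and for any number of levels. On each individual matrix, MSHTP is optimal up to a constant in the ranges of Theorem 3. We do not know its exact threshold for hierarchical sparsity, or whether an efficient method attains $\mathcal O(\kappa)$ throughout the range of Theorem 1(a). Our constants are not optimized: the proven iteration constant in Lemma 2 is very large, and for small $I$ the earlier error bounds can be numerically smaller.

## 7 Reproducibility Statement

This work is theoretical and reports no simulations. The appendices contain the proofs.

## References

A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

A. Bourrier, M. E. Davies, T. Peleg, P. Pérez, and R. Gribonval. Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Trans. Inf. Theory*, 2014.

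T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 2014.

M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. *Inverse Problems*, 2020.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.

M. F. Duarte and R. G. Baraniuk. Kronecker compressive sensing. *IEEE Trans. Image Process.*, 2012.

S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.*, 2011.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

S. Friedland, Q. Li, D. Schonfeld, and E. A. Bernal. Two algorithms for compressed sensing of sparse tensors. In *Compressed Sensing and its Applications*, 2015.

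Y. He and G. Joseph. Hierarchical multi-stage recovery framework for Kronecker compressed sensing. *ICLR*, 2026.

S. Jokar and V. Mehrmann. Sparse solutions to underdetermined Kronecker product systems. *Linear Algebra Appl.*, 2009.

I. Roth, A. Flinth, R. Kueng, J. Eisert, and G. Wunder. Hierarchical restricted isometry property for Kronecker product measurements. *Allerton Conference*, 2018.

I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert. Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements. *IEEE Trans. Signal Process.*, 2020.

J. Shen and P. Li. A tight bound of hard thresholding. *J. Mach. Learn. Res.*, 2018.

Y. Wu and S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory*, 2012.

Y.-B. Zhao and Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451, 2020.

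## A Proof of Lemma 1

Let $\kappa_j^2=\prod_{i\le j}\lambda_i^{-1}$. At level $j$, we have $\lambda_j\|U\|^2\le\|H_jU\|^2$ and $\lambda_j\|\tilde U\|^2\le\theta\|Y\|^2$. Induction gives, for hierarchically sparse $x$ and arbitrary $y$,

$$\|x\|^2\le\kappa_j^2\|H^{(j)}x\|^2,\qquad \|\mathcal D_j(y)\|^2\le\theta^j\kappa_j^2\|y\|^2. \tag{4}$$

We prove the lemma at every depth $j$. Depth 0 holds because $C\ge1$. At depth $j$, apply the induction hypothesis to each block $l\in A$, whose noise is $E_l$. Apply the first bound in Equation 4 on $D$ and the second on $F$. Summing over blocks and using Equation 3,

$$\begin{aligned}\|\mathcal D_j(y)-x\|^2&\le\theta^{j-1}\kappa_{j-1}^2\left(C^2\|E_A\|^2+\|E_B\|^2+C^2(j-1)\eta\|\tilde U\|^2\right)\\&\le C^2\theta^{j-1}\kappa_j^2\left(\|n\|^2+\eta\|y\|^2+(j-1)\theta\eta\|y\|^2\right).\end{aligned}$$

Since $\theta\ge1$, the claim follows. □

## B Proof of Lemma 2

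Let $Q(X)=\|HX\|^2-\lambda\|X\|^2$. If $X$ has at most $3s$ nonzero rows, then $0\le Q(X)\le3\lambda\|X\|^2$.

**Step 1: Interpretation.** At each iteration there is a random pair $(J,Z)$ such that $|J|=s$, the matrix $Z$ is supported on $J$, and

$$\mathbb EZ=W,\qquad\mathbb E\|Z-W\|^2=v.$$

Indeed, start with $Z=0$ and any $J$, and at each update replace the pair by $(S,V)$ with probability $\gamma$.

Fix an iteration and put $g=\xi-W=H^\top R/\lambda$. Expanding squares shows that

$$\ell(X):=\|Y-HX\|^2-Q(X-W)=\|R\|^2-\lambda\|g\|^2+\lambda\|X-\xi\|^2. \tag{5}$$

In particular, $\ell(V)=\Phi-\Gamma$. Since $\|\xi_S\|\ge\|\xi_J\|$, we also have

$$\Gamma=\lambda\left(\mathbb E\|Z-\xi\|^2-\|V-\xi\|^2\right)\ge\lambda\,\mathbb E\|(Z-\xi)_J\|^2\ge0. \tag{6}$$

For any set $K$ of at most $3s$ rows, $\lambda\|g_K\|^2\le4\|R\|^2$. Hence $\sqrt\lambda\|(\xi-Z)_K\|\le\sqrt\lambda\|W-Z\|+2\|R\|$. Let $K\supseteq S\cup J$ be such a set, possibly random. Optimality of $V$ and the Cauchy–Schwarz inequality give

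$$\|(\xi-V)_K\|\le\|(\xi-Z)_K\|,\qquad\lambda\,\mathbb E\|(\xi-Z)_K\|^2\le5\Phi. \tag{7}$$

**Step 2: Termination.** Equation 7 with $K=S\cup J$ yields $\lambda\mathbb E\|V-Z\|^2\le20\Phi$. By Jensen's inequality, $Q(V-W)\le\mathbb E\|H(V-Z)\|^2\le80\Phi$.

An update with weight $\gamma$ changes $\Phi$ to exactly $\Phi-\gamma\Gamma+\gamma^2Q(V-W)$. The value $\Phi^+$ after the line search therefore satisfies

$$0\le\Phi^+\le\Phi-\gamma\Gamma+80\gamma^2\Phi\quad\text{for every }\gamma\in[0,1].$$

Taking $\gamma=1$ shows that $\Gamma\le81\Phi$. If the algorithm does not stop, then $\Gamma>\Phi/588$ and $\eta\|Y\|^2<21\Gamma\le1701\Phi$. Taking $\gamma=1/(160\cdot588)$ then gives $\Phi^+\le(1-c_0)\Phi$, where $c_0=1/(320\cdot588^2)$. Initially $\Phi=\|Y\|^2$, so there are at most $1+c_0^{-1}\log(1701/\eta)$ updates.

**Step 3: Sparsifying the mean.** The matrix $W$ may be dense, so $Q(U-W)$ may be negative. To bound it, define

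$$p_l=\Pr(l\in J),\qquad z_l=\mathbb E[Z_l\mid l\in J],\qquad\Sigma=\sum_lp_l(1-2p_l)_+\|z_l\|^2,$$

with $z_l=0$ when $p_l=0$. Then $\sum_lp_l=s$ and $W_l=p_lz_l$.

We round the numbers $q_l=\min\{1,2p_l\}$ at random. While two coordinates are fractional, move them along the line of constant sum to an endpoint of its segment in $[0,1]^2$, with probabilities that preserve the mean. Each move makes at least one of them integral. If a single fractional coordinate remains, round it while preserving its mean. The result $\hat q$ is binary and has at most $2s$ ones.

Set $\hat W_l=\hat q_lW_l/q_l$, or zero when $q_l=0$. Then $\hat W-W$ is a sum of martingale increments, each with at most two nonzero rows. Cross terms between increments have zero expectation under every bilinear form, so

$$\mathbb EQ(\hat W-W)\le3\lambda\,\mathbb E\|\hat W-W\|^2=3\lambda\sum_{q_l>0}(q_l^{-1}-1)\|W_l\|^2=\tfrac32\lambda\Sigma.$$

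Since $U-\hat W$ has at most $3s$ nonzero rows,

$$0\le\mathbb EQ(U-\hat W)=Q(U-W)+\mathbb EQ(\hat W-W)\le Q(U-W)+\tfrac32\lambda\Sigma. \tag{8}$$

**Step 4: Bounding $\Sigma$.** Conditional Jensen's inequality and Equation 6 give

$$v\ge\sum_lp_l(1-p_l)\|z_l\|^2\ge\Sigma,\qquad\Gamma\ge\lambda\sum_lp_l\|z_l-\xi_l\|^2.$$

The weights $\omega_l=\min\{1,3p_l\}$ lie in $[0,1]$ and sum to at most $3s$. Thus

$$\lambda\sum_l\omega_l\|g_l\|^2\le\max_{|K|\le3s}\lambda\|g_K\|^2\le4\|R\|^2.$$

Also, $3p_l(1-2p_l)_+\le\omega_l(1-p_l)^2$. For $p_l\le1/3$ this is immediate, and otherwise it follows from $1-5p_l+7p_l^2>0$. Using $(1-p_l)z_l=g_l+(z_l-\xi_l)$ and the triangle inequality in the $\omega$-weighted norm, we obtain

$$\sqrt{3\lambda\Sigma}\le2\|R\|+\sqrt{3\Gamma}.$$

Consequently, $\Phi=\|R\|^2+\lambda v\ge\frac74(\sqrt{\lambda\Sigma}-\sqrt\Gamma)_+^2$. The inequality $(a+b)^2\le\frac{13}{12}a^2+13b^2$ now gives $\lambda\Sigma\le\frac{13}{21}\Phi+13\Gamma$. By Equation 8,

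$$\ell(V)+Q(U-W)\ge\Phi-\Gamma-\tfrac{13}{14}\Phi-\tfrac{39}2\Gamma\ge\Phi/14-21\Gamma. \tag{9}$$

**Step 5: The stage inequality.** Consider the final iteration, so $\tilde U=V$. Let

$$\pi=\|(U-\xi)_D\|^2+\left(\|\xi_F\|^2-\|\xi_D\|^2\right).$$

Both summands are nonnegative, and Equation 5 gives $\ell(U)-\ell(V)=\lambda(\|E_A\|^2+\pi)$. Since $\|N\|^2=\ell(U)+Q(U-W)$, Equation 9 and the stopping rule imply

$$\|N\|^2+\eta\|Y\|^2\ge\lambda\|E_A\|^2+\lambda\pi+\Phi/28.$$

Equation 7 with $K=S\cup J\cup D$ gives $\lambda\|\xi_D\|^2\le5\Phi$. Therefore

$$\lambda\|E_B\|^2=\lambda\|U_D\|^2+\lambda\|\xi_F\|^2\le2\lambda\pi+3\lambda\|\xi_D\|^2\le420(\lambda\pi+\Phi/28).$$

This proves the first inequality in Equation 3. The second is its special case $U=0$, $T=S$. □

## C Proof of Theorem 1

We begin with a bound for one factor.

**Lemma 3.** *Let $\lambda=\lambda_s^-(H)$ and $\Lambda=\lambda_{2s}^+(H)$. If $E$ is supported on $S\cup T$, with the sets as in Equation 2, then*

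$$\|HE\|^2\ge\lambda\|E\|^2-2(\Lambda-\lambda)\|E_D\|\|E_F\|.$$

*Proof.* Put $d=\|E_D\|$ and $f=\|E_F\|$. If $df=0$, then $E$ has at most $s$ nonzero rows and the claim holds. Otherwise, let $\mu=d/(d+f)$. The quadratic form $Q(X)=\|HX\|^2-\lambda\|X\|^2$ satisfies

$$\mu Q\Big(E_A+\frac{E_D}\mu\Big)+(1-\mu)Q\Big(E_A+\frac{E_F}{1-\mu}\Big)=Q(E)+\mu(1-\mu)Q\Big(\frac{E_D}\mu-\frac{E_F}{1-\mu}\Big).$$

The left side is nonnegative, and the last term is at most $2(\Lambda-\lambda)df$. □

**Bounds on $K^\star$.** Applying a decoder to $y=H(x+x')/2$ shows that

$$K^\star\ge\|x-x'\|/\|H(x-x')\| \tag{10}$$

for distinct model vectors. Let $v_i$ attain $\lambda^-_{s_i}(H_i)$, and take $x=-x'=v_I\otimes\cdots\otimes v_1$. These vectors have the same product support and give $K^\star\ge\kappa$.

Conversely, the claimed isometry bound makes $Hx\mapsto x$ Lipschitz with constant $\kappa/\sqrt c$ on the image of the model. Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Such an extension is the required decoder.

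**Part (a).** We induct on the depth, using $\kappa_j$ from Appendix A with $\lambda_i=\lambda^-_{s_i}(H_i)$. Depth 0 holds because $c\le1$. Let $S$ and $T$ contain the nonzero blocks of $x$ and $x'$. Let row $l$ of $E$ be $H^{(j-1)}$ applied to block $l$ of $x-x'$.

Use the induction hypothesis on $A$ and the first bound in Equation 4 on $B$. Since $(\Lambda-\lambda)/\lambda\le1-c$, Lemma 3 gives

$$c\|x-x'\|^2\le\kappa_{j-1}^2\left(\|E_A\|^2+c\|E_B\|^2\right)\le\kappa_j^2\|H_jE\|^2=\kappa_j^2\|H^{(j)}(x-x')\|^2.$$

**Part (b).** Let $x$ and $x'$ be supported on $\prod_iS_i$ and $\prod_iT_i$, and put $A_i=S_i\cap T_i$. For the projectors of $H_i$,

$$P_{S_i}P_{T_i}=P_{A_i}+R_i,\qquad R_i=(P_{S_i}-P_{A_i})(P_{T_i}-P_{A_i}).$$

Consider unit vectors $u=P_{A_i}^\perp H_if$ and $u'=P_{A_i}^\perp H_id$, where $f$ is supported on $S_i\setminus T_i$ and $d$ on $T_i\setminus S_i$. Each of $\|u\pm u'\|^2$ is the minimum of $\|H_i(a+f\pm d)\|^2$ over $a$ supported on $A_i$. Both therefore lie between $1-\delta$ and $1+\delta$ times $\|f\|^2+\|d\|^2$. Taking their ratio gives $|\langle u,u'\rangle|\le\delta$, so $R_i$ has operator norm at most $\delta$.

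Let $P_0=\bigotimes_iP_{A_i}$. Because $R_iP_{A_i}=P_{A_i}R_i=0$, the operator $\bigotimes_i(P_{A_i}+R_i)-P_0$ is an orthogonal direct sum of tensor products, each containing some $R_i$. Its operator norm is thus at most $\delta$.

Subtracting a common vector supported on $\prod_iA_i$ from $x$ and $x'$, we may assume $P_0Hx'=0$. Then $\langle Hx,Hx'\rangle\le\delta\|Hx\|\|Hx'\|$, and

$$\|H(x-x')\|^2\ge(1-\delta)\kappa^{-2}\left(\|x\|^2+\|x'\|^2\right)\ge\tfrac{1-\delta}2\kappa^{-2}\|x-x'\|^2.\qquad\square$$

## D Proof of Theorem 2

The condition $\delta_i\le3/5$ gives $1+\delta_i\le4(1-\delta_i)$, so Lemma 2 applies at every level. Lemma 1 then gives the upper bound, since $420(1+\eta)^I\le420e^{1/21}<21^2$.

For the converse, let $H_i$ be block diagonal. One block consists of two unit columns with inner product $\delta_i$. The other is any matrix with unit columns and $3s_i$-RIC at most $\delta_i$. Then $\delta_{3s_i}(H_i)=\delta_i$ and $\lambda^-_{s_i}(H_i)=1-\delta_i$, and Theorem 1 gives the lower bound. □

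## E Proof of Theorem 3

Fix a stage, and write

$$G=H^\top H,\quad\lambda=\lambda_s^-(H),\quad\Lambda=\lambda_{2s}^+(H),\quad\tilde U=U^k,\quad R=Y-H\tilde U,\quad\eta=\alpha^{2k-2}.$$

Least squares gives $(H^\top R)_S=0$ and $\lambda\|\tilde U\|^2\le\|Y\|^2$. In particular, Equation 4 holds with $\theta=1$. By the definition of the RIC, $\|((\mathrm{Id}-G)X)_K\|\le\delta\|X\|$ whenever $K$ and the support of $X$ together contain at most $3s$ indices.

**Lemma 4.** *Let $V$ be the least-squares fit of $Y$ on any set $T$ of size $s$. For every $m\ge0$,*

$$\|U^m-V\|^2\le\tau^2\left(\|Y-HV\|^2+\alpha^{2m}\|Y\|^2\right).$$

*Proof.* Put $e_m=\|U^m-V\|$ and $\nu=\sqrt{1+\delta}\,\|Y-HV\|$. Iteration $m+1$ selects a set $S$ by thresholding

$$\xi=V+H^\top(Y-HV)+(\mathrm{Id}-G)(U^m-V). \tag{11}$$

The middle term vanishes on $T$, so $\|\xi_D\|\le\|\xi_F\|$ implies $\|V_D\|\le\sqrt2\delta e_m+\nu$. The normal equations on $S$ give $\|(U^{m+1}-V)_S\|\le\delta e_{m+1}+\nu$. Combining the two,

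$$e_{m+1}\le\delta\sqrt{2e_m^2+e_{m+1}^2}+\sqrt2\nu.$$

Let $e_*=\sqrt2\nu/(1-\sqrt3\delta)$ and $u_m=(e_m-e_*)_+$. The triangle inequality gives $u_{m+1}\le\delta\sqrt{2u_m^2+u_{m+1}^2}$, that is, $u_{m+1}\le\alpha u_m$. Hence $e_m\le e_*+\alpha^m\|Y\|/\sqrt{1-\delta}$, and Cauchy–Schwarz finishes the proof. □

**Part (a).** Let $x$ be supported on $\prod_iT_i$. Put $\Pi_j=P_{T_j}\otimes\cdots\otimes P_{T_1}$ and $\Pi_0=1$. Since $C^2\ge4$, it suffices to prove by induction that

$$\|\mathcal D_j(y)-x\|^2\le\kappa_j^2\left(4\|\Pi_jn\|^2+C^2\|n-\Pi_jn\|^2+C^2j\eta\|y\|^2\right).$$

Depth 0 is immediate. At depth $j$, let $T=T_j$ and split each matrix as $X=X'+X''$, where $X'=X\Pi_{j-1}$. All blocks of $x$ lie in the same product support, so $U''=0$. Summing over blocks as in Appendix A reduces the induction step to

$$\lambda\left(4\|E'_A\|^2+C^2\|E''_A\|^2+\|E_B\|^2\right)\le4\|P_TN'\|^2+C^2\left(\|P_T^\perp N'\|^2+\|N''\|^2+\eta\|Y\|^2\right). \tag{$*$}$$

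Write $r=\Lambda/\lambda$ and $\Delta=\Lambda-\lambda$.

*The double-primed part.* Here $E''$ is supported on $S$, and $N''=HE''+R''$ is an orthogonal sum. With $\sigma_2=\lambda\|E''_F\|^2+\|R''\|^2$, we have $\lambda\|E_A''\|^2+\sigma_2\le\|N''\|^2$. Thus

$$\lambda\left(C^2\|E''_A\|^2+\|E''_B\|^2\right)\le C^2\|N''\|^2-(C^2-1)\sigma_2.$$

Moreover, $A\subseteq T$ gives $\|P_T^\perp N''\|^2\le\|HE''_F+R''\|^2\le r\sigma_2$.

*The primed part.* Let $V$ be the least-squares fit of $Y$ on $T$. Write $E=e+w$, where $e=V-U$ and $w=\tilde U-V$. The normal equations give $He=P_TN$ and $(Gw)_A=0$.

The form $Q(X,Z)=\langle HX,HZ\rangle-\lambda\langle X,Z\rangle$ is positive semidefinite on matrices supported on $S$, and also on those supported on $T$. Abbreviate $Q(X,X)$ to $Q(X)$, and set

$$\sigma_1=\|P_TN'\|^2-\lambda\|e'_A\|^2=Q(e')+\lambda\|e'_D\|^2.$$

Then $Q(e'_A)\le(\sqrt{Q(e')}+\sqrt\Delta\|e'_D\|)^2\le r\sigma_1$. Applying Cauchy–Schwarz for $Q$ separately on $S$ and on $T$,

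$$2\lambda\langle e'_A,w'_A\rangle=-2Q(e'_A,w'_S)-2Q(e'_A,w'_D)\le2\sqrt{2r\Delta\sigma_1}\,\|w\|\le\tfrac12\sigma_1+4r\Delta\|w\|^2.$$

It follows that

$$\lambda\|E'_A\|^2\le\|P_TN'\|^2-\tfrac12\sigma_1+4r\Delta\|w\|^2+\lambda\|w'_A\|^2,\qquad\lambda\|E'_B\|^2\le2\sigma_1+2\lambda\|w'_B\|^2.$$

Note that $16r\Delta+4\lambda=4\lambda(2r-1)^2$. With $L=4\lambda(2r-1)^2\tau^2$, Lemma 4 applied to $w$ therefore yields

$$\lambda\left(4\|E'_A\|^2+\|E'_B\|^2\right)\le4\|P_TN'\|^2+L\left(\|P_T^\perp N'\|^2+r\sigma_2+\eta\|Y\|^2\right).$$

Since $\Lambda\le1+\delta$ and $1\le r\le(1+\delta)/(1-\delta)$, our choice of $C$ satisfies $C^2\ge1+rL$. Adding the two parts proves $(*)$.

**Part (b).** Put

$$d=\|E_D\|,\quad f=\|E_F\|,\quad h=\|(H^\top R)_D\|,\quad\rho^2=\|R\|^2+\eta\|Y\|^2.$$

The output is itself a least-squares fit, so Lemma 4 gives $\|U^{k-1}-\tilde U\|\le\tau\rho$. Use the identity in Equation 11 with $V=\tilde U$ and $m=k-1$. The selection rule $\|\xi_D\|\le\|\xi_F\|$ gives $h\le f+\sqrt2\delta\tau\rho$. We also have $h\le\sqrt{1+\delta}\,\rho$.

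Let $t=(\sqrt5-1)/2$, and define

$$\begin{gathered}p=t\sqrt{1+\delta}+(1-t)\sqrt2\,\delta\tau,\qquad q=1-t+2\delta,\\ \beta=\frac{p^2+\sqrt{p^4+4q^2}}2,\qquad C^{-2}=1-\frac\beta{1-\delta}.\end{gathered} \tag{12}$$

A convex combination of the two bounds on $h$ gives $h\le p\rho+(1-t)f$. From $N=R+HE$ and Lemma 3,

$$\begin{aligned}\|N\|^2+\eta\|Y\|^2&\ge\rho^2-2hd+\lambda\|E\|^2-4\delta df\\&\ge\lambda\|E\|^2-p^2d^2-2qdf\\&\ge\lambda\|E_A\|^2+(\lambda-\beta)\|E_B\|^2.\end{aligned}$$

The last step uses that $\beta$ is the largest eigenvalue of the form $p^2d^2+2qdf$.

The number $\beta$ increases with $\delta$. At $\delta=1/11$, we have $p<0.7459$, $q<0.5638$, and $\beta<0.907$. So $C$ is well defined and below 21 for all $\delta\le1/11$. Since $\lambda\ge1-\delta$, Equation 3 holds with $\theta=1$, and Lemma 1 completes the proof. At $\delta=0$, we get $\beta=t$ and $C=1/t$. □

## F Proof of Proposition 1

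We write $b_l$ for standard basis vectors.

**Part (a).** Let $\lambda=1-\delta_0$, $\Lambda=1+\delta_0$, and $\Delta=2\delta_0$. At $\delta_0=1/8$, we have $(1+\Lambda)^2\Delta/\Lambda=289/288$. By continuity, we can fix $\delta_0<1/8$ and $1<\omega<\Lambda$ with $(1+\omega)^2\Delta>\Lambda$. For small $\epsilon>0$, let $H_0=G^{1/2}$, where

$$G=\begin{pmatrix}\lambda+\epsilon^2\Delta&\epsilon\Delta&\epsilon\Delta\\\epsilon\Delta&\Lambda&0\\\epsilon\Delta&0&\Lambda\end{pmatrix}.$$

Then $\lambda_2^-(H_0)=\lambda$ and $\delta_6(H_0)<1/8$. Define

$$t=\frac{(1+\omega)\Delta}\Lambda,\qquad v=b_1-t\epsilon b_2,\qquad m=1+\frac{\omega t\epsilon^2\Delta\Lambda}{\lambda(\Lambda+\epsilon^2\Delta)}.$$

Expanding in $\epsilon$ gives

$$\lambda m^2-\|H_0v\|^2=\epsilon^2\Delta\left((1+\omega)^2\Delta/\Lambda-1\right)+\mathcal O(\epsilon^4).$$

So $\chi=m\sqrt\lambda/\|H_0v\|>1$ for small $\epsilon$. Starting from a scalar $x_0$, set

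$$x_j=b_1\otimes x_{j-1}+\omega t\epsilon\,m^{I-j}\,b_3\otimes v^{\otimes(j-1)},\qquad n_j=m^{I-j}(H_0v)^{\otimes j}.$$

Each $x_j$ is hierarchically sparse. With $u=m^{I-j}(H_0v)^{\otimes(j-1)}$, the unfolding of $H^{(j)}x_j+n_j$ is $H_0W$, where

$$W_1=H^{(j-1)}x_{j-1}+u,\qquad W_2=-t\epsilon u,\qquad W_3=\omega t\epsilon u.$$

We follow HTP on this input, writing $\xi$ for the matrix being thresholded. For large $|x_0|$, row 1 is always selected. After a fit, the norms of $\xi_2$ and $\xi_3$ do not depend on $W_1$. In units of $t\epsilon\|u\|$ and up to $\mathcal O(\epsilon^2)$, they are:

- $1$ and $\Lambda\omega$, after a fit on $\{1,2\}$;
- $\Lambda$ and $\omega$, after a fit on $\{1,3\}$.

Thus the two supports alternate, for a small $\epsilon$ chosen independently of $I$ and $k$.

At the first iteration, $\xi=GW$. The difference $\|\xi_3\|^2-\|\xi_2\|^2$ is affine in $x_0$, with positive slope because $(Gv)_1>0$. Take $|x_0|$ large enough for all $I$ levels, with $x_0<0$ if $k$ is odd and $x_0>0$ if $k$ is even. Iteration $k$ then selects $\{1,2\}$.

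Least squares on this support returns $\tilde U_1=W_1+(m-1)u=H^{(j-1)}x_{j-1}+n_{j-1}$. Starting from $x=x_I$ and $n=n_I$, the error in the first entry is therefore $n_0=m^I=\chi^I\kappa\|n\|$.

**Part (b).** Let $H_0\in\mathbb R^{4\times5}$ have columns

$$b_1+b_2+b_3,\quad2b_2,\quad2b_3,\quad b_1+b_4,\quad b_1-b_4.$$

Its kernel is spanned by $(2,-1,-1,-1,-1)$, so any four columns are independent. Checking pairs of columns gives $\lambda_2^-(H_0)=(5-\sqrt5)/2>4/3$.

Put $v=(0,0,0,\frac12,\frac12)^\top$, so $H_0v=b_1$. Starting from $x_0=1$ and $x'_0=0$, define the hierarchically sparse vectors

$$x_j=b_1\otimes x_{j-1}-\tfrac12b_2\otimes v^{\otimes(j-1)},\qquad x'_j=b_1\otimes x'_{j-1}+\tfrac12b_3\otimes v^{\otimes(j-1)}.$$

By induction, $H^{(j)}(x_j-x'_j)=b_1^{\otimes j}$, and the first entry of $x_j-x'_j$ is 1. Equation 10 gives $K^\star\ge1\ge(4/3)^{I/2}\kappa$. Finally, rescaling $H_0$ makes $\delta_4(H_0)<1$ and leaves $K^\star/\kappa$ unchanged. □
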